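# A Finite Convex Hull Formula for Conic Quadratic Sets with One Quadratic Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen and Jensen found a closed form for the convex hull of a Lorentz cone from which a split has been removed. We replace the cone by any set given by one conic quadratic inequality, and the split by any quadratic inequality. With both inequalities strict, we describe the convex hull exactly, in the original variables, and with no assumption on the data. The description is finite. It consists of one inequality involving a generalized eigenvalue, one convex conic quadratic feasibility test, and a comparison with at most three fixed points. Non-strict inequalities are covered by taking closures, provided the closed set is the closure of the open one. We also show that three feasible points suffice to represent any point of the hull, so that for rational data membership is decidable exactly in polynomial time. For a split our inequality reduces to that of Andersen and Jensen. In general no finite system of quadratic inequalities can replace the formula.

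## 1 Introduction

Let $L^m$ be the Lorentz cone, let $A\in\mathbb R^{m\times n}$ have any rank, let $d\in\mathbb R^m$, and let $g$ be a polynomial of degree at most two. Our subject is the convex hull $C:=\operatorname{conv}(S)$ of
$$S:=\{x\in\mathbb R^n: Ax-d\in\operatorname{int}L^m \text{ and } g(x)>0\}.\tag{1}$$
We write
$$Q:=\{x:Ax-d\in L^m\},\qquad q(x):=(Ax-d)_m^2-\sum_{j<m}(Ax-d)_j^2,\qquad Q^\circ:=\{x\in Q:q(x)>0\}.$$
As in [12, 14], the inequalities are strict. If $\{x\in Q:g(x)\ge0\}$ is the closure of $S$, then its closed convex hull is $\operatorname{cl}C$.

Such sets arise when the intersection cuts of Balas [2] are carried over to mixed integer conic quadratic optimisation: one chooses $g$ so that no mixed integer point has $g<0$. Andersen and Jensen [1] treated splits when $A$ has full row rank. Their main case is $Q=L^m$ and $g(y)=(\delta^Ty-r_1)(\delta^Ty-r_2)$, where $r_1<0<r_2$ and $\kappa:=\sum_{j<m}\delta_j^2-\delta_m^2>0$. They proved that the hull of the closed set is obtained by adding
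$$g(y)+\lambda_*q(y)\ge0,\qquad \lambda_*:=\frac{\kappa(r_1-r_2)^2}{4|r_1r_2|}.\tag{2}$$
Splits on other conic quadratic sets were handled in [6, 11], and two-term disjunctions in [3, 10, 15].

Our formula replaces the constant $\lambda_*$ by a function of $y$. Put $f_\lambda:=g+\lambda q$, and let a bar denote the homogeneous quadratic part of a polynomial. Define
$$\theta(c):=\min\{\lambda\ge0:\bar f_\lambda\le0\text{ on }c^\perp\},\qquad w(y):=q(y)\nabla g(y)-g(y)\nabla q(y),$$
where $\min\emptyset=+\infty$.

We also need some data that do not depend on $y$. Let
$$K:=\{v:Av\in L^m\},\qquad \Sigma:=\{v\in K:\bar g(v)>0\}.$$
A quadratic form with exactly one positive eigenvalue is positive on two opposite open convex cones, its *nappes*. Let $\Lambda$ be the set of $\lambda\ge0$ for which $\bar f_\lambda$ has exactly one positive eigenvalue and one of its nappes contains $\Sigma$. If $\Sigma$ and $\Lambda$ are nonempty, put $\lambda_0:=\min\Lambda$ and $R:=K\cap N$, where $N$ is the nappe of $\bar f_{\lambda_0}$ containing $\Sigma$. If $\Sigma=\emptyset$, put $\lambda_0:=0$ and $R:=\emptyset$. Finally, let $Z$ consist of one point from each connected component of $S$. We show that $|Z|\le3$.

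The main result, Theorem 4.4, has two cases.

- (No cut). If $\Sigma\ne\emptyset$ and $\Lambda=\emptyset$, then $C=Q^\circ$.
- (Finite formula). Otherwise $C$ is the set of $y\in Q^\circ$ satisfying at least one of the following.

  **(a)** $g(y)+\theta(w(y))\,q(y)>0$.

  **(b)** $f_{\lambda_0}(y)>\nabla f_{\lambda_0}(y)^Tv$ for some $v\in\operatorname{cl}R$ with $y-v\in Q$.

  **(c)** For some $z\in Z$, either $y-z\in R$, or $y-z\notin K$ and $w(y)^T(y-z)>0$.

When positive and finite, $\theta(c)$ and $\lambda_0$ are generalized eigenvalues. For given $y$, condition (b) is a convex feasibility problem with three conic quadratic constraints and one linear constraint.

The closest earlier results are those of Burer and Kılınç-Karzan [5] and Modaresi and Vielma [12]. Like Yıldıran [14] for two quadratic inequalities, they use aggregations $f_\lambda$ with constant $\lambda$. Their relaxations are proved exact under additional hypotheses, namely Conditions 1–5 in [5] and a containment assumption in [12], and can be strictly larger than the hull otherwise. The aggregation theorems for three or more inequalities in [4, 7] also need hypotheses on the forms. Theorem 4.4 needs none, not even genericity. From this literature we borrow aggregation and the device of moving along a line to the boundary of $Q$. Unlike (2), our description is a disjunction of conditions rather than a list of valid inequalities.

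Sect. 2 disposes of the case without a cut. Sect. 3 decomposes the points of $C$ and derives the complexity result. The formula is proved in Sect. 4. Sect. 5 recovers (2) and allows further constraints, and Sect. 6 shows that quadratic inequalities do not suffice.

## 2 Separation and the case without a cut

Put $K^\circ:=\{v:Av\in\operatorname{int}L^m\}$. We use the following elementary facts freely.

- Let $y\in Q^\circ$. If $v\in K$, the ray $y+\tau v$, $\tau\ge0$, stays in $Q^\circ$, and $q(y+v)\ge\bar q(v)$. If $v\notin K$, the ray stays in $Q^\circ$ until it leaves $Q$ at a point with $q=0$.
- We have $\bar q(v)\ge0$ exactly on $K\cup-K$, and $\bar q(v)>0$ exactly on $K^\circ\cup-K^\circ$.
- If $y\in Q^\circ$ and $v\in\Sigma$, then $y+\tau v\in S$ for all large $\tau$.

We also use two known results.

- *S-lemma* (see [13]). Let $h_1,h_2$ have degree at most two on an affine space. If $h_2$ is positive somewhere, and $h_1\le0$ wherever $h_2\ge0$, then $h_1+\lambda h_2\le0$ everywhere for some $\lambda\ge0$.
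- *Yuan's lemma* [16]. If two quadratic forms are nowhere both positive, then some convex combination of them is negative semidefinite.

The first lemma is routine and is proved in the appendix.

**Lemma 2.1** *The minima defining $\theta(c)$ and $\lambda_0$ are attained when taken over nonempty sets. If such a minimum is positive, the pencil $\bar f_\lambda$ has less than its maximal rank there, on $c^\perp$ and on $\mathbb R^n$ respectively.*

**Lemma 2.2** *Let $y\in Q^\circ$ and $c\neq0$. Suppose $g\le0$ on $Q^-:=\{x\in Q:c^Tx\le c^Ty\}$. Then $\theta:=\theta(c)$ is finite, and $f_\theta\le0$ on $Q^-$.*

*Proof.* Suppose first that $\bar q$ is positive somewhere on $c^\perp$. If $v\in c^\perp$ and $\bar q(v)\ge0$, one of the rays $y\pm\tau v$ lies in $Q^-$, so $\bar g(v)\le0$. The S-lemma on $c^\perp$ gives $\theta<\infty$.

Otherwise $q$ is concave on $H:=y+c^\perp$. If $x\in H$ and $q(x)\ge0$, then $q>0$ on $[y,x)$, and so $x\in Q^-$. The S-lemma on $H$ gives $f_\lambda\le0$ on $H$ for some $\lambda\ge0$. Again $\theta<\infty$.

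The second claim is clear if $\theta=0$. Let $\theta>0$, and suppose $f_\theta(x)>0$ for some $x\in Q^-$. Choose $0\le\lambda<\theta$ with $f_\lambda(x)>0$. By minimality of $\theta$ there is $v\in c^\perp$ with $\bar f_\lambda(v)>0\ge\bar f_\theta(v)$, whence $\bar q(v)<0$. The line $x+\mathbb Rv$ therefore meets $Q$ in a bounded segment, with $q=0$ at its ends. As $f_\lambda$ is convex on this line, $g=f_\lambda>0$ at one end. That end lies in $Q^-$, a contradiction. $\square$

**Lemma 2.3** *Suppose $\Sigma\ne\emptyset$ and $y\in Q^\circ\setminus C$. Then $\Lambda\neq\emptyset$, and $f_{\lambda_0}(y-v)\le0$ for all $v\in\operatorname{cl}R$ with $y-v\in Q$.*

*Proof.* The set $C$ is open, convex and nonempty, so there is $c$ with $c^Tx>c^Ty$ on $S$. Then $g\le0$ on $Q^-\cap Q^\circ$, and by continuity along segments from $y$ also on $Q^-$. Thus Lemma 2.2 applies.

The form $\bar f_\theta$ is nonpositive on $c^\perp$ and positive on $\Sigma$. It therefore has exactly one positive eigenvalue, and its nappes lie on opposite sides of $c^\perp$. For $v\in\Sigma$ the ray $y+\tau v$ meets $S$, so $c^Tv>0$. Hence $\theta\in\Lambda$ and $\theta\ge\lambda_0$.

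On the convex set $R\supseteq\Sigma$ we have $\bar f_\theta\ge\bar f_{\lambda_0}>0$, so $c^Tv>0$ throughout $R$. If $v\in\operatorname{cl}R$ and $y-v\in Q$, it follows that $y-v\in Q^-$. Therefore $f_{\lambda_0}(y-v)\le f_\theta(y-v)\le0$. $\square$

**Corollary 2.4** *If $\Sigma\ne\emptyset$ and $\Lambda=\emptyset$, then $C=Q^\circ$.*

In all other cases $R$ is a possibly empty convex cone with $\Sigma\subseteq R$ and $0\notin R$.

## 3 Decomposing the points of the convex hull

Let $\operatorname{seg}(S)$ be the union of all segments with both ends in $S$, and put $\Sigma^\circ:=\Sigma\cap K^\circ$. We show that these two sets generate $C$. The essential step takes place in a plane. A hat denotes homogenization.

**Lemma 3.1** *Let $x^1,x^2,x^3\in S$ be the vertices of a triangle in a plane $E$, and suppose $g$ takes a nonpositive value on each side. Then the homogenization of $g|_E$ has signature $(+,+,-)$, and $g<0$ at some interior point of the triangle.*

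*Proof.* In the basis $X^i:=(x^i,1)/\sqrt{g(x^i)}$, the matrix $G$ of $\hat g$ has unit diagonal. The hypothesis gives $G_{ij}\le-1$ for $i\ne j$. Hence
$$\det G=1+2G_{12}G_{13}G_{23}-G_{12}^2-G_{13}^2-G_{23}^2<0.$$
Since the trace is positive, the signature follows. Moreover $\hat g(X^1+X^2+X^3)\le-3$. $\square$

**Lemma 3.2** *In the setting of Lemma 3.1, let $y$ be an interior point of the triangle with $g(y)<0$. After renumbering the vertices, one of the following holds for $W:=\operatorname{cone}(x^2-y,x^3-y)$.*

(i) *Every ray from $y$ with direction in $W$ meets $S$, and $x^2,x^3$ lie in the same component of $S$.*

(ii) *There are $v^2,v^3\in\Sigma^\circ$ such that every direction in $W$ whose ray from $y$ misses $S$ lies in $\operatorname{cone}(v^2,v^3)$. For $i=2,3$ and large $\tau$, the points $x^i$ and $y+\tau v^i$ lie in the same component of $S$.*

*Proof.* Take $y$ as the origin of $E$. Completing squares gives
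$$\frac{g(v)}{|g(0)|}=D(v)-(1-p(v))^2,\qquad \frac{q(v)}{q(0)}=(1+a(v))^2-B(v),$$
with linear forms $p,a$ and quadratic forms $D,B$. By Lemma 3.1, $D$ is positive definite, and we choose coordinates with $D(v)=\|v\|^2$. Since $\hat q$ has at most one positive eigenvalue, $B\ge0$.

The set $Q^\circ\cap E$ is the component of $\{q>0\}\cap E$ containing the origin, so it equals $\{1+a>\sqrt B\}$. Put $e:=\sqrt B-a$. For a unit vector $v$ and $\sigma>0$ we obtain
$$v/\sigma\in S\iff\max\{0,\,e(v),\,p(v)-1\}<\sigma<1+p(v).\tag{3}$$
Thus the ray through $v$ meets $S$ exactly when $1+p$ and $\varphi:=1+p-e$ are both positive at $v$. Over an arc of such directions, the points in (3) form a connected set, because both bounds are continuous.

The directions of $x^1,x^2,x^3$ divide the unit circle into three arcs, each shorter than $\pi$. On the circle,
$$\psi:=(1+p+a)^2-B=\varphi\cdot(\varphi+2\sqrt B)$$
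is a trigonometric polynomial of degree at most two. It is positive at the three division points, so it has at most four zeros counted with multiplicity. An arc containing a zero of $\varphi$ contains at least two of them, since $\psi$ is positive at both ends. Hence $\varphi>0$ on a whole arc, say the one belonging to $W$.

If $1+p>0$ on this arc, then (i) holds. Otherwise move along the arc from the direction of $x^2$ to the first zero $u$ of $1+p$. There $e(u)=-\varphi(u)<0$. A direction $v^2$ slightly before $u$ therefore has $e(v^2)<0$ and $|p(v^2)|<1$. The first inequality gives $v^2\in K^\circ$, and the second gives $\bar g(v^2)>0$. Choose $v^3$ in the same way from the other end.

Every direction on the arcs from $x^2$ to $v^2$ and from $v^3$ to $x^3$ has a ray meeting $S$. Together with the connectedness noted after (3), this proves (ii). $\square$

**Theorem 3.3** *We have $C=\operatorname{seg}(S)\cup(S+\Sigma^\circ+\Sigma^\circ)$. In particular, every point of $C$ is a convex combination of at most three points of $S$.*

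*Proof.* Let $P:=\operatorname{conv}\Sigma^\circ$, which is the set of nonempty finite sums of vectors in $\Sigma^\circ$. Put $T:=\operatorname{seg}(S)\cup(S+P)$. For $x\in S$ and $v^i\in\Sigma^\circ$, the point $x+\sum_iv^i$ is a convex combination of $x$ and the points $x+\tau v^i\in S$, with $\tau$ large. So $T\subseteq C$, and the second claim follows from the first.

We show that $\operatorname{conv}(x^1,x^2,x^3)\subseteq T$ whenever $x^1,x^2,x^3\in S$. Let $y$ be a point of this set outside $\operatorname{seg}(S)$. Then the triangle is nondegenerate, $y$ is an interior point, and the three rays from $y$ with directions $y-x^i$ miss $S$. These rays cross the three sides, so Lemma 3.1 applies.

If $g(y)=0$, the gradient of $g|_E$ at $y$ is nonzero, since the homogenization is nonsingular. Then $g$ initially increases along one of the three rays, which is impossible. So $g(y)<0$. In Lemma 3.2 we have $y-x^1\in W$. Hence case (ii) holds, and $y\in x^1+P$.

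Now let $s\in\operatorname{seg}(S)$ and $v\in\Sigma^\circ$. The point $s+v$ lies in a triangle with vertices in $S$, the third vertex being $s+\tau v$ for large $\tau$. It follows that $T+P\subseteq T$.

A segment from $t\in T$ to $x\in S$ lies in a triangle with vertices in $S$ if $t\in\operatorname{seg}(S)$. It lies in $\{x\}\cup(\operatorname{seg}(S)+P)$ if $t\in S+P$. In both cases it lies in $T$. Induction on the number of points in a convex combination gives $C=T$.

Finally, the section
$$S':=\{v\in\Sigma^\circ:(Av)_m=1\}\tag{4}$$
is itself of the form (1) in the affine space $(Av)_m=1$. Directions of that space have $(Av)_m=0$, so the analogue of $K^\circ$ for $S'$ is empty. By what we have proved, $\operatorname{conv}S'=\operatorname{seg}(S')$. Hence $P=\Sigma^\circ+\Sigma^\circ$. $\square$

Grigoriev and Pasechnik [8] proved that, for fixed $k$ and a fixed polynomial $F$, one can decide in polynomial time whether $F(h_1(X),\dots,h_k(X))=0$ has a real solution. Here the $h_j$ have degree at most two in any number of variables, and all coefficients are rational.

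**Corollary 3.4** *For rational $A,d,g,y$, whether $y\in C$ can be decided exactly in polynomial time.*

*Proof.* By Theorem 3.3, $y\in C$ if and only if $(y,1)$ is a sum of three vectors $(x,t)$, each satisfying
$$t>0,\qquad(Ax-td)_m>0,\qquad\hat q(x,t)>0,\qquad\hat g(x,t)>0.$$
Eliminating the third vector leaves twelve inequalities $h_j>0$ of degree at most two. With new variables $s_j$, they are solvable exactly when $\sum_j(h_js_j^2-1)^2=0$ is. Apply [8] with $k=24$. $\square$

A second consequence of Lemma 3.2 is proved in the appendix.

**Proposition 3.5** *The set $S$ has at most three connected components.*

## 4 The formula for the convex hull

We now exclude the case of Corollary 2.4. A point $y\in Q^\circ$ with $g(y)>0$ lies in $S$ and satisfies (a). We therefore fix $y\in Q^\circ$ with $g(y)\le0$ and put
$$\nu:=-g(y)/q(y)\ge0,\qquad w:=\nabla f_\nu(y)=w(y)/q(y).$$
Condition (a) then reads $\theta(w)>\nu$. Since $f_\nu(y)=0$,
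$$f_\nu(y+v)=w^Tv+\bar f_\nu(v).\tag{5}$$
As $f_\nu>0$ on $S$, this gives
$$y-v\in S\ \Longrightarrow\ \bar f_\nu(v)>w^Tv.\tag{6}$$

**Lemma 4.1** *Suppose $w^Tv\ge0$ and $\bar f_\nu(v)>0$. If $v\notin K$ or $\bar g(v)>0$, then $y+\tau v\in S$ for some $\tau>0$.*

*Proof.* If $v\in K$, then $v\in\Sigma$ and we are done. Otherwise the ray leaves $Q$ at a point where $g=f_\nu>0$, by (5). Points slightly before it lie in $S$. $\square$

**Proposition 4.2** *Each of (a), (b) and (c) implies $y\in C$.*

*Proof.* If (a) holds, no convex combination of $\bar g$ and $\bar f_\nu$ is negative semidefinite on $w^\perp$. By Yuan's lemma both are positive at some $v\in w^\perp$. Lemma 4.1 for $v$ and $-v$ gives $y\in\operatorname{seg}(S)$.

If (b) holds, then
$$f_{\lambda_0}(y-v)=f_{\lambda_0}(y)-\nabla f_{\lambda_0}(y)^Tv+\bar f_{\lambda_0}(v)>0,$$
and Lemma 2.3 gives $y\in C$. The same lemma covers the first alternative in (c), because $f_{\lambda_0}(z)>0$.

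In the second alternative, $v:=y-z$ has $\bar f_\nu(v)>0$ by (6). By Lemma 4.1, $y$ lies between $z$ and another point of $S$. $\square$

**Proposition 4.3** *If $y\in C$ and both (a) and (b) fail, then (c) holds.*

*Proof.* Put $\mu:=\theta(w)\le\nu$ and
$$U:=\{x\in S:\ y-x\in R,\ \text{ or }\ y-x\notin K\text{ and }w^T(y-x)>0\}.$$
We show that $U$ is nonempty, open and closed in $S$. It then contains a component of $S$, and hence a point of $Z$. Two claims prepare the argument.

*Claim 1. If $v\in\Sigma\setminus K^\circ$, then $w^Tv>0$.*

Here $\bar q(v)=0$, so $\bar f_\mu(v)=\bar g(v)>0$ and $w^Tv\ne0$. Also $-v\notin K$, since otherwise $\pm v\in\Sigma\subseteq R$. So some $x=y-\tau v\in Q$ with $\tau>0$ has $q(x)=0$. The number
$$f_\lambda(y)-\tau\nabla f_\lambda(y)^Tv=f_\lambda(x)-\tau^2\bar f_\lambda(v)=g(x)-\tau^2\bar g(v)$$
does not depend on $\lambda$. For $\lambda=\lambda_0$ it is nonpositive, because (b) fails. For $\lambda=\nu$ it equals $-\tau w^Tv$. The claim follows.

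*Claim 2. If $x=y-v\in S$, $w^Tv\ge0$ and $v\notin K^\circ$, then $x\in U$.*

By (6), $\bar f_\nu(v)>0$. Suppose $w^Tv=0$. Then $\bar f_\mu(v)\le0$, which forces $\bar q(v)>0$ and $\bar g(v)\le0$. Hence $-v\in K^\circ$ and $q(x)\ge\bar q(v)$. By (5),
$$g(x)=\bar f_\nu(v)-\nu q(x)\le\bar g(v)\le0,$$
contradicting $x\in S$. So $w^Tv>0$. If $v\notin K$, we are done. If $v\in K$, then $\bar q(v)=0$ and $\bar g(v)=\bar f_\nu(v)>0$, so $v\in\Sigma\subseteq R$.

*$U$ is nonempty.* This is clear if $y\in S+R$. Otherwise, by Theorem 3.3, $y$ lies strictly between two points of $S$. One of them is $x=y-v$ with $w^Tv\ge0$. Since $g$ is positive at both ends and $g(y)\le0$, we have $\bar g(v)>0$. Then $v\notin K$, as $v\notin R$. Claim 2 gives $x\in U$.

*$U$ is open.* Let $y-v\in U$. If $v\notin K$ or $v\in K^\circ$, membership is ensured by open conditions. Otherwise $v\in R\setminus K^\circ$. Then $\bar g(v)=\bar f_{\lambda_0}(v)>0$, and Claim 1 gives $w^Tv>0$. Every nearby $v'$ satisfies $y-v'\in S$, $v'\in N$ and $w^Tv'>0$. So $y-v'\in U$, whether or not $v'\in K$.

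*$U$ is closed in $S$.* Let $x=y-v\in S$ be a limit of points of $U$. Either $w^Tv\ge0$ and $v\notin K^\circ$, in which case Claim 2 applies, or $v\in\operatorname{cl}R$. In the latter case the failure of (b) gives
$$\bar f_{\lambda_0}(v)=f_{\lambda_0}(x)-\big(f_{\lambda_0}(y)-\nabla f_{\lambda_0}(y)^Tv\big)>0.$$
Hence $v\in R$ and $x\in U$. $\square$

Corollary 2.4 and Propositions 3.5, 4.2 and 4.3 together give the main result.

**Theorem 4.4** *Let $S$ be any set of the form (1). If $\Sigma\ne\emptyset$ and $\Lambda=\emptyset$, then $\operatorname{conv}(S)=Q^\circ$. Otherwise $y\in\operatorname{conv}(S)$ if and only if $y\in Q^\circ$ and at least one of (a), (b), (c) holds. The set $Z$ in (c) has at most three elements.*

## 5 Splits and additional constraints

We first check that, inside a split, (a) is the strict form of the cut of Andersen and Jensen.

**Proposition 5.1** *In the setting of (2), let $y\in Q^\circ$ satisfy $r_1<\delta^Ty<r_2$. Then $y\in C$, condition (a), and $f_{\lambda_*}(y)>0$ are equivalent.*

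*Proof.* Since $\kappa>0$, there are linear coordinates $(t,y')$ with $t=\delta^Ty$ and $q=q'(y')-t^2/\kappa$, where $q'$ has exactly one positive eigenvalue. Expanding, as in [1, Lemma 5.1], gives
$$f_\lambda=\lambda q'(y')-\frac{((r_1+r_2)t-2r_1r_2)^2}{4|r_1r_2|}+\frac{\lambda_*-\lambda}{\kappa}\,t^2.\tag{7}$$
The function $\sqrt{q'}$ is concave on $Q^\circ$. Hence $Q^\circ\cap\{f_{\lambda_*}>0\}$ is convex and contains $C$. Also (a) implies $y\in C$.

Suppose finally that $f_{\lambda_*}(y)>0$, so that $0<\nu<\lambda_*$. By (7), $\hat f_\nu$ has two positive eigenvalues. By (5) it can be written as $\sigma w^Tv+\bar f_\nu(v)$, with homogenizing variable $\sigma$. So $\bar f_\nu(v)>0$ for some $v\in w^\perp$. Since $\bar g\ge0$, we get $\bar f_\lambda(v)>0$ for $0<\lambda\le\nu$.

Moreover $w$ is not a multiple of $\delta$, because $\nabla g(y)$ is one and $\nabla q(y)\in\operatorname{int}L^m$ is not. So $\bar g$ is also positive somewhere on $w^\perp$. Thus $\theta(w)>\nu$. $\square$

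Theorem 4.4 also covers several quadratic inequalities whose excluded regions are disjoint, such as a two-sided inequality. This uses a familiar principle for non-intersecting constraints; compare Joyce and Yang [9].

**Lemma 5.2** *Let $S_i:=\{x\in Q^\circ:g_i(x)>0\}$ for $i=1,\dots,k$. If the sets $Q^\circ\setminus S_i$ are pairwise disjoint, then $\operatorname{conv}\bigcap_iS_i=\bigcap_i\operatorname{conv}S_i$.*

*Proof.* Only $\supseteq$ needs proof. Let $y$ lie in the right hand side, and assume without loss of generality that $y\notin S_1$. Write $y$ as a convex combination of points $x^j\in S_1$. The last point of $[y,x^j]$ outside $S_1$ lies in every other $S_i$, so points slightly beyond it lie in $\bigcap_iS_i$. Replacing each $x^j$ by such a point keeps $y$ in their convex hull. $\square$

If $Q$ is given by a convex quadratic inequality, the usual conic form has $K^\circ=\emptyset$. An arbitrary linear inequality may then be added.

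**Lemma 5.3** *Suppose $Q^\circ\neq\emptyset$ and $K^\circ=\emptyset$. Let $\ell(x)=b^Tx+\beta$ with $b\ne0$, and put*
$$\tilde S:=\{(x,t):b^Tx+\beta t=1,\ Ax-td\in\operatorname{int}L^m,\ \hat g(x,t)>0\}.$$
*This set has the form (1) within a hyperplane. A point $y$ lies in $\operatorname{conv}\{x\in S:\ell(x)>0\}$ if and only if $\ell(y)>0$ and $(y,1)/\ell(y)\in\operatorname{conv}\tilde S$.*

*Proof.* If $(x,t)\in\tilde S$ had $t\le0$, then $x-tx^0\in K^\circ$ for any $x^0\in Q^\circ$. So $t>0$ on $\tilde S$. Hence $\tilde S$ and $\{(x,1):x\in S,\ \ell(x)>0\}$ generate the same convex cone. $\square$

## 6 Quadratic inequalities do not suffice

The cut (2) is quadratic. We show that this feature is lost for general $g$, even for a three-dimensional Lorentz cone whose apex is cut off.

**Example 6.1** Let $d=0$ and $Ax=(x_2,\tfrac12(x_1-x_3),\tfrac12(x_1+x_3))$, so that $q=x_1x_3-x_2^2$. Put
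$$g:=x_2x_3+x_1-1,\qquad \gamma:=x_1g-x_2q=x_2^3+x_1^2-x_1.$$
We claim that, within the open set $O:=\{y\in Q^\circ:y_1>2,\ y_2<0\}$, the hull $C$ is given by $\gamma>0$.

The function $(t^2-t)^{1/3}$ is concave for $t\ge1$, and its tangent at $t=2$ is $4^{-1/3}t$. Let $h$ equal this tangent on $[0,2]$ and the function itself for $t\ge2$. Then $h$ is concave and $h(t)^3\ge t^2-t$ for $t\ge0$. Every $x\in S$ with $x_2<0$ has $\gamma(x)>0$. Hence $x_2>-h(x_1)$ on $S$, and by concavity on $C$. So $\gamma>0$ on $C\cap O$.

Conversely, let $y\in O\setminus S$ have $\gamma(y)>0$. Then
$$w_1(y)=q(y)-g(y)y_3>0,\qquad w_3(y)=-\gamma(y)<0.$$
So $w(y)^\perp$ contains vectors near $(-w_3(y),0,w_1(y))$ with positive second coordinate. Both $\bar g$ and $\bar q$ are positive there. Thus $\theta(w(y))=+\infty$ and (a) holds, which proves the claim.

The common boundary of $C$ and $\operatorname{cl}C$ therefore contains an open piece of the smooth surface $\gamma=0$. The cubic $\gamma$ is irreducible, since $x_1^2-x_1$ is not a cube. Any polynomial vanishing on this piece is thus divisible by $\gamma$, and so the piece is not covered by finitely many quadrics. Neither $C$ nor $\operatorname{cl}C$ is a finite Boolean combination of inequalities of degree at most two. In particular, no finite family of conic quadratic cuts in the original variables gives the hull.

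## 7 Appendix: Deferred proofs

**Proof of Lemma 2.1.** Negative semidefiniteness is a closed condition, and the inertia of a pencil is locally constant wherever its rank is maximal. This proves both claims for $\theta(c)$.

Let $\Sigma\neq\emptyset$. For every $\lambda\ge0$ the form $\bar f_\lambda$ is positive on $\Sigma$, so having exactly one positive eigenvalue is a closed condition on $\lambda\ge0$. Under this condition the associated bilinear form is nonzero at every pair $v,v'\in\Sigma$. It is positive exactly when $v$ and $v'$ lie in the same nappe. Hence $\Lambda$ is closed.

If the rank were maximal at $\lambda_0>0$, the inertia would be constant on an interval around $\lambda_0$. None of these signs could change on that interval, contradicting the minimality of $\lambda_0$. $\square$

**Proof of Proposition 3.5.** Call a component of $S$ *receding* if it contains $y+\tau v$ for some $y\in Q^\circ$, some $v\in\Sigma^\circ$ and all large $\tau$. The component determined by $(y,v)$ is locally constant in $(y,v)$. Since $Q^\circ$ is connected, there are at most as many receding components as components of $\Sigma^\circ$.

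Take points in three different components of $S$. Then $g$ takes a nonpositive value between any two of them. Since $g$ has degree at most two, the points are not collinear. Lemmas 3.1 and 3.2 apply, and case (i) is impossible. So among any three components, at least two are receding.

The set $S'$ in (4) has no receding components, and therefore has at most two components. The same bound holds for the cone $\Sigma^\circ$ over $S'$. Thus $S$ has at most two receding components. If it had four or more components, we could choose three of which at most one is receding, a contradiction. $\square$
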